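\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hg}{\widehat\gamma}
\newcommand{\gs}{\gamma^\star}

\title{Sharp Convergence Rates for Pooled Optimal Transport Couplings,\\ Uniformly in the Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow matching model can be post-trained on a fixed bank of pairs, built by optimally assigning $M$ source samples to each of $N$ data points. Lim, Gupta, Mahoney and Erichson call this construction ReCouple+. They prove that, for fixed data, it converges in $W_2$ to the semi-discrete optimal coupling as $M\to\infty$, and they give no rate. We determine the rate jointly in $M$ and $N$. For a Gaussian source in $\R^d$, the expected squared distance between the two couplings, in the worst case over the data, has order
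\[
r_d(MN)+r_{d-1}(M),
\]
where $r_k(m)$ is the order of the squared $W_2$ error of $m$ Gaussian samples in $\R^k$. For $d\ge4$ this is $(MN)^{-2/d}+M^{-2/(d-1)}$. The result holds for all $d$, $M$ and $N$, and for the blockwise version of the construction, with constants that depend only on $d$. The upper bound covers all strongly log-concave sources and assumes nothing about the size, separation or position of the data. For $d\ge5$, one global block and data with bounded fourth moment, the coupling converges at the rate of its source marginal as soon as $M\ge N^{2/(d-2)}$.
\end{abstract}

\section{Introduction}

Flow matching \cite{lipman} fits a velocity field to straight segments joining source samples to data points. The pairing of the endpoints is a design choice, and optimal transport (OT) pairings are used to obtain straighter flows \cite{tong,multisample}. The source $\nu$ is usually Gaussian and the data set $y_1,\dots,y_N$ is finite, so the reference pairing is the semi-discrete OT (SDOT) coupling \cite{mousavi}.

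Lim et al.\ \cite{lim} approximate this coupling by ReCouple+. It draws $MN$ source samples and assigns $M$ of them to each data point at minimal cost, either globally or within blocks of $B$ data points. Their main theorem states that, for $B=N$ and fixed data, the resulting coupling tends to the SDOT coupling in $W_2$, almost surely, as $M\to\infty$. For $B<N$ they identify a block-constrained limit. Both proofs use compactness.

This leaves the practical regime open. In the CIFAR-10 experiments of \cite{lim}, $N$ is $50{,}000$ and $M$ is at most $10$, whereas a limit at fixed $N$ could require $M$ to be far larger than $N$. The available quantitative results do not settle the matter. General stability of OT plans \cite{ford} gives a squared error $O((MN)^{-1/(2d)})$ for $d\ge3$ and bounded, compactly supported source densities. The sharp results of \cite{boite,jeon} concern the \emph{average} of the coupling over all banks, for a fixed target, while ReCouple+ trains on a single bank. App.~\ref{app:related} discusses these and other works. We therefore ask:

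\begin{center}
\fbox{\parbox{0.88\textwidth}{\centering How close is one pooled bank to SDOT, and must $M$ grow with the data set?}}
\end{center}

The paper makes three contributions.
\begin{itemize}
\item {\bf The sharp rate in $M$ and $N$.} For a Gaussian source we find the worst-case error up to constants, in every dimension and for every block size, including the logarithmic factors in dimensions $d\le3$ (Theorem~\ref{thm:main}).
\item {\bf Convergence for arbitrarily large data sets.} For strongly log-concave sources, almost sure convergence requires only $M\to\infty$. The number of data points and their positions may change arbitrarily with $M$, and the projection direction may be selected using the samples (Corollary~\ref{cor:as}).
\item {\bf The marginal rate with little pooling.} For $d\ge5$, $B=N$ and data with bounded fourth moment, the best possible order $(MN)^{-2/d}$ is reached once $M\ge N^{2/(d-2)}$. At fixed $N$, the same order holds for every absolutely continuous source with a fourth moment (Theorem~\ref{thm:moment}).
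\end{itemize}

\section{Pooled Assignments and Optimal Transport}

Let $\nu\in\mathcal P_2(\R^d)$ be absolutely continuous and let $y_1,\dots,y_N\in\R^d$ be distinct. Repeated targets are treated in App.~\ref{app:repeat}. Put $n=MN$, and let $Z_1,\dots,Z_n$ be i.i.d.\ with law $\nu$ and empirical measure $\widehat\nu_n$. We write $\rho_A$ for the normalized restriction of a measure $\rho$ to a set $A$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $d$.

\subsection{ReCouple+}

Fix a unit vector $\theta$ and an ordered partition $I_1,\dots,I_Q$ of $\{1,\dots,N\}$ into blocks. In \cite{lim}, the blocks are consecutive groups of $B$ targets after sorting along $\theta$, with a possibly shorter last group.

Sort the samples by $\langle\theta,Z_j\rangle$. Give the first $M|I_1|$ to block $I_1$, the next $M|I_2|$ to block $I_2$, and so on. Inside each block, assign exactly $M$ samples to each target so as to minimize the total squared distance. List the samples assigned to $y_i$ in uniformly random order as $X_{i,1},\dots,X_{i,M}$. We call $X=(X_{i,m})\in(\R^d)^n$ the \emph{bank}. The ReCouple+ coupling is
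\[
\hg=\gamma[X],\qquad\text{where}\quad \gamma[x]=\frac1n\sum_{i=1}^N\sum_{m=1}^M\delta_{(x_{i,m},y_i)} .
\]

\subsection{The Semi-Discrete Limit}\label{sec:limit}

\paragraph{Cells.} Let $p$ be a probability vector with $N$ positive entries. Cut $\R^d$ into consecutive closed slabs $S_1(p),\dots,S_Q(p)$ orthogonal to $\theta$, where $S_q(p)$ has mass $\sum_{i\in I_q}p_i$. By Brenier's theorem, the optimal map from $\nu|_{S_q(p)}$ to $\sum_{i\in I_q}p_i\delta_{y_i}$ sends to $y_i$ a Laguerre cell
\begin{equation}\label{eq:cells}
L_i(p)=\bigl\{z\in S_q(p):\ \langle z,y_i\rangle-w_i\ge\langle z,y_j\rangle-w_j\ \text{ for all }j\in I_q\bigr\},
\end{equation}
for suitable weights $w=w(p)$. This is a convex polyhedron of mass $p_i$. For $p=(1/N,\dots,1/N)$ we write $L_i$ for the cell and set
\[
\nu_i=\nu_{L_i},\qquad \gs=\frac1N\sum_{i=1}^N\nu_i\otimes\delta_{y_i}.
\]
If $B=N$, then $\gs$ is the SDOT coupling. Otherwise it is the Block-SDOT coupling of \cite{lim}. Theorems 1--3 of that paper give $W_2(\hg,\gs)\to0$ almost surely as $M\to\infty$, with everything else fixed.

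\paragraph{A stronger error measure.} We also compare each target's own samples with its own cell:
\[
\Delta(x)^2=\frac1N\sum_{i=1}^N W_2^2\Bigl(\frac1M\sum_{m=1}^M\delta_{x_{i,m}},\ \nu_i\Bigr).
\]
This is the cost of transporting $\gamma[x]$ to $\gs$ without changing any target. Hence
\begin{equation}\label{eq:sandwich}
W_2(\widehat\nu_n,\nu)\le W_2(\hg,\gs)\le\Delta(X).
\end{equation}
By the triangle inequality, both $\Delta$ and $x\mapsto W_2(\gamma[x],\gs)$ are $n^{-1/2}$-Lipschitz for the Euclidean norm on $(\R^d)^n$.

\section{Rates for ReCouple+}

We call a probability measure \emph{strongly log-concave} if it has a density $e^{-V}$, with $V$ taking values in $(-\infty,\infty]$ and $V(z)-\|z\|^2/2$ convex. Examples are $\mathcal N(0,I_d)$ and its restrictions to convex sets. Other convexity constants are covered by rescaling. Define $r_0=0$ and
\[
r_1(m)=\frac{\log\log(16m)}{m},\qquad r_2(m)=\frac{\log^2(em)}{m},\qquad r_k(m)=m^{-2/k}\quad(k\ge3).
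\]

\subsection{Arbitrary Targets}

{\bf How much pooling is needed?} The following theorem is our main result. All proofs are in App.~\ref{app:proofs}.

\begin{theorem}[Sharp rate of convergence]\label{thm:main}
Let $d,N,M\ge1$, and fix any direction and any block sizes.
\begin{itemize}
\item[(i)] If $\nu$ is strongly log-concave, then for all targets $y_1,\dots,y_N$,
\[
\E W_2^2(\hg,\gs)\le\E\Delta(X)^2\lesssim r_d(MN)+r_{d-1}(M).
\]
\item[(ii)] If $\nu=\mathcal N(0,I_d)$, then $\E W_2^2(\hg,\gs)\gtrsim r_d(MN)$ for all targets, and
\[
\sup_{y_1,\dots,y_N}\E W_2^2(\hg,\gs)\asymp r_d(MN)+r_{d-1}(M).
\]
\end{itemize}
\end{theorem}

The first term is the error already present in the source marginal. The second comes from thin cells. A cell can be nearly $(d-1)$-dimensional, and it receives only $M$ samples however large $N$ is. For $d\ge4$, the first term is the larger one exactly when $M\ge N^{d-1}$.

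In the fixed-$N$ setting of \cite{lim}, the second term is negligible as $M\to\infty$. With a Gaussian source, the coupling then converges at the same rate as its source marginal, for every target. For $d\le3$ this is faster than the rate $n^{-1/2}$ for the squared error of semi-discrete transport \emph{maps} \cite{pdn,sadhu}.

\paragraph{What happens when the direction is selected from the samples?} The algorithm in \cite{lim} picks $\theta$ among $R$ random proposals, using part of the source bank. This choice costs only a term of order $(\log R)/n$.

\begin{corollary}[High-probability and almost sure bounds]\label{cor:as}
Let $\nu$ be strongly log-concave. Let $\theta_1,\dots,\theta_R$ be directions independent of the samples, each with its own target blocks. Select one by an arbitrary rule, which may use the samples, and form $\hg$ and $\gs$ with it. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
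\[
W_2^2(\hg,\gs)\le C_d\bigl(r_d(MN)+r_{d-1}(M)\bigr)+\frac{4\log(R/\delta)}{MN}.
\]
In particular, fix $R$, and let $N$, $B$ and the targets be arbitrary deterministic functions of $M$. Then $W_2(\hg,\gs)\to0$ almost surely as $M\to\infty$. If $d\ge2$, then almost surely $W_2^2(\hg,\gs)=O(r_d(MN)+r_{d-1}(M))$.
\end{corollary}

\subsection{Comparison with Independent Sampling}

\paragraph{Why the positions of the targets do not matter.} The assignment makes the entries of $X$ dependent, and its dual weights may be very badly conditioned. We do not estimate these weights. Instead we use the fact that the law of $X$ is $\nu^{\otimes n}$ conditioned on a convex cone, and is therefore strongly log-concave. This lets us compare $X$ with a \emph{reference bank} $X^\circ$, whose entries are independent with $X^\circ_{i,m}\sim\nu_i$.

\begin{proposition}[Comparison of banks]\label{prop:bank}
If $\nu$ is strongly log-concave, then $X$ and $X^\circ$ can be coupled so that
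\[
\E\,\frac1n\sum_{i,m}\|X_{i,m}-X^\circ_{i,m}\|^2\le\frac9M .
\]
\end{proposition}

What remains is a random matching problem inside the cells. We solve it for every partition into convex sets of equal mass.

\begin{proposition}[Matching in a convex partition]\label{prop:cells}
Let $d\ge2$ and let $\nu$ be strongly log-concave. Let $L_1,\dots,L_N$ be any closed convex sets with disjoint interiors and $\nu(L_i)=1/N$, and define $\nu_i$, $\Delta$ and $X^\circ$ from them. Then
\[
\E\Delta(X^\circ)^2\lesssim r_d(MN)+r_{d-1}(M).
\]
\end{proposition}

\subsection{Targets with Bounded Moments}

\paragraph{When can the thin-cell term be reduced?} The lower bound in Theorem~\ref{thm:main} uses widely spaced targets. If the targets have bounded moments and $B=N$, it can be cheaper to move mass between nearby targets, and much less pooling suffices.

\begin{theorem}[The marginal rate under a moment bound]\label{thm:moment}
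Let $d\ge5$ and $B=N$. Let $\bar y$ be the mean of the targets, and suppose that
\[
D^4:=\E\|Z_1-\E Z_1\|^4+\frac1N\sum_{i=1}^N\|y_i-\bar y\|^4<\infty .
\]
\begin{itemize}
\item[(i)] If $\nu$ is strongly log-concave, then
\[
\E W_2^2(\hg,\gs)\le C_dD^2(MN)^{-2/d}+\frac{18}{M}.
\]
\item[(ii)] For every absolutely continuous $\nu$ there is $c_\nu>0$ such that
\[
c_\nu(MN)^{-2/d}\le\E W_2^2(\hg,\gs)\le C_dD^2(MN)^{-2/d}+\frac{N}{\sqrt M}\max_{i,j}\|y_i-y_j\|^2 .
\]
\end{itemize}
\end{theorem}

We have $1/M\le(MN)^{-2/d}$ exactly when $M\ge N^{2/(d-2)}$. In that range, part (i) matches the lower bound in part (ii), uniformly over targets with bounded $D$. Part (ii) is elementary. It gives the exact order $M^{-2/d}$ at fixed $N$ without any log-concavity.

\section{Conclusion}

For Gaussian sources, the worst-case distance from ReCouple+ to its semi-discrete limit is governed by two sampling errors: that of $MN$ points in dimension $d$, and that of $M$ points in dimension $d-1$. In particular, the pooling factor needed for a given accuracy is bounded independently of the data set.

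The results have some limitations. Uniformity in the targets is proved under strong log-concavity, which includes the source used in the experiments of \cite{lim} but is stronger than the absolute continuity assumed in their theorem. Apart from Proposition~\ref{prop:bank}, we have not tracked how the constants depend on $d$. We also do not know whether the term $1/M$ in Theorem~\ref{thm:moment}(i) can be removed.

\appendix
\section*{Appendix}

\section{Related Work}\label{app:related}

\paragraph{Empirical couplings in flow matching.} The construction and its two qualitative limits are due to Lim et al.\ \cite{lim}. The closest quantitative results concern the expected batch plan. For a Gaussian source and a fixed finite target, Bo\"it\'e, Delon and Nadjahi \cite{boite} bound its squared $W_2$ error by $O(n^{-1/2})$. Jeon \cite{jeon} proves that this error is asymptotic to an explicit, target-dependent multiple of $n^{-3/2}$. The stratified scheme of \cite{jeon}, with equal weights, is ReCouple+ with $B=N$, and that paper also uses couplings that keep the target fixed. Since $W_2^2(\E\hg,\gs)\le\E W_2^2(\hg,\gs)$, these results give no upper bound for a single bank.

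\paragraph{Stability and estimation of OT.} Li and Nochetto \cite{ln} prove stability of plans near a Lipschitz transport map, which excludes the present setting. For bounded source densities and compact supports, Ford \cite{ford} bounds the $W_2$ distance between plans by a multiple of the fourth root of the $W_1$ perturbation of the marginals, improving on \cite{cpp}. This yields the rate $n^{-1/(2d)}$ quoted in the introduction. Semi-discrete maps can be estimated with squared error of order $n^{-1/2}$, with constants that depend on the target \cite{pdn,sadhu}. The counting argument for Theorem~\ref{thm:moment}(ii) is in the spirit of the cell stability estimate of Bansil and Kitagawa \cite{bansil}. Sharp stability of potentials for strongly log-concave sources is proved in \cite{lm,ruan}.

\paragraph{Transport inequalities and random matching.} Lemma~\ref{lem:cone} extends the classical formula for the joint law of order statistics. Lemma~\ref{lem:mass} is a semi-discrete analogue of Kolesnikov's two-map Talagrand inequality \cite{kolesnikov}, and rests on the same convexity argument; see also \cite{gmw}. Bounding a mixture through the second moment of its likelihood ratio is standard in testing theory \cite{ingster}. Negative Sobolev norms were brought into the rigorous analysis of matching in \cite{ast,ledoux}, and are combined with multiscale decompositions in \cite{gt,jeon}. Lemma~\ref{lem:tree} is a version of that method for trees of convex sets. Theorem~\ref{thm:moment} uses Minty's parametrization \cite{minty} and the dyadic bound of \cite{fg}. For $N=1$ and a Gaussian source, Theorem~\ref{thm:main} reduces to the known matching rates \cite{bl19,ledoux,tal18,lz}, which are the input to our lower bound.

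\section{Theoretical Results and Proofs}\label{app:proofs}

Write $v(\rho)=\operatorname{tr}\operatorname{Cov}(\rho)$. We use the following known facts.

\begin{itemize}
\item[(F1)] Strong log-concavity is preserved by products, by orthogonal projections, and by normalized restriction to convex sets of positive mass. A strongly log-concave $\rho$ on $\R^k$ satisfies $v(\rho)\le k$ and
\[
W_2^2(\rho',\rho)\le2\KL(\rho'\,|\,\rho),\qquad \rho\Bigl(F\ge\int F\,d\rho+t\Bigr)\le e^{-t^2/2},
\]
for all probability measures $\rho'$, all $1$-Lipschitz $F$ and all $t\ge0$ \cite{brascamp,tal96,bl00}. It is the image of $\mathcal N(0,I_k)$ under a $1$-Lipschitz map \cite{caffarelli}.
\item[(F2)] If $\nu$ is strongly log-concave and $(\rho^s)_{s\in[0,1]}$ is a $W_2$ geodesic, then \cite{mccann}
\[
\KL(\rho^s|\nu)\le(1-s)\KL(\rho^0|\nu)+s\KL(\rho^1|\nu)-\tfrac12s(1-s)W_2^2(\rho^0,\rho^1).
\]
\item[(F3)] Every log-concave $\rho$ satisfies $\operatorname{Var}_\rho f\le Cv(\rho)\int\|\nabla f\|^2d\rho$, with a universal $C$ \cite{kls,bobkov}.
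\item[(F4)] Define the Hilbert norm $\|\sigma\|_{-1,\rho}=\sup\{\int f\,d\sigma:\int\|\nabla f\|^2d\rho\le1\}$. Then $W_2(\rho',\rho)\le2\|\rho'-\rho\|_{-1,\rho}$ \cite{peyre}.
\item[(F5)] For $k\ge1$, the expected squared $W_2$ distance between $\mathcal N(0,I_k)$ and the empirical measure of $m$ independent samples from it lies between two positive multiples of $r_k(m)$, with constants depending only on $k$ \cite{bl19,ledoux,tal18,lz}.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:bank}}

Let $K$ be the set of $x\in(\R^d)^n$ satisfying two conditions:
\begin{itemize}
\item[(a)] $\langle\theta,x_{i,m}\rangle\le\langle\theta,x_{j,m'}\rangle$ whenever $i$ belongs to an earlier block than $j$;
\item[(b)] $\sum_{i,m}\langle x_{i,m},y_i\rangle\ge\sum_{i,m}\langle x_{\sigma(i,m)},y_i\rangle$ for every permutation $\sigma$ of the $n$ slots $(i,m)$ that preserves each block.
\end{itemize}
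These are linear inequalities, so $K$ is a convex cone.

\begin{lemma}[Law of the bank]\label{lem:cone}
We have $\kappa:=\nu^{\otimes n}(K)=(M!)^N/n!$, and the law $P$ of $X$ is $(\nu^{\otimes n})_K$. In particular, $P$ is strongly log-concave if $\nu$ is.
\end{lemma}

\begin{proof}
Almost surely the projections $\langle\theta,Z_j\rangle$ are distinct. Two different assignments also have different costs almost surely, because the targets are distinct and the cost difference is therefore a nonzero linear function of the sample. Thus exactly $(M!)^N$ of the $n!$ arrangements $Z_\sigma$ of the sample in the slots lie in $K$, and $X$ is uniform among them. For bounded measurable $F$,
\[
\E F(X)=\frac1{(M!)^N}\sum_\sigma\E\bigl[F(Z_\sigma)\mathbf 1_K(Z_\sigma)\bigr]=\frac{n!}{(M!)^N}\int_KF\,d\nu^{\otimes n}.
\]
Taking $F=1$ identifies $\kappa$. The last assertion follows from (F1).
\end{proof}

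\begin{lemma}[Changing the cell masses]\label{lem:mass}
If $\nu$ is strongly log-concave, then for every positive probability vector $p$,
\[
\sum_{i=1}^NW_2^2\bigl(\nu_i,\nu_{L_i(p)}\bigr)\le-2\sum_{i=1}^N\log(Np_i).
\]
\end{lemma}

\begin{proof}
Fix $s\in(0,1)$ and put $L_i^s=(1-s)L_i+sL_i(p)$. For $i\ne j$, the cells $L_i(p)$ and $L_j(p)$ lie on opposite sides of a hyperplane whose oriented normal does not depend on $p$. This normal is $y_i-y_j$ within a block and $\pm\theta$ across blocks. Hence $L_i^s$ and $L_j^s$ also lie on opposite sides of a hyperplane, and $\sum_i\nu(L_i^s)\le1$.

Let $\rho_i^s$ be the geodesic from $\nu_i$ to $\nu_{L_i(p)}$. It is concentrated on $L_i^s$, so $\KL(\rho_i^s|\nu)\ge-\log\nu(L_i^s)$. Its endpoints have relative entropies $\log N$ and $-\log p_i$. Jensen's inequality and (F2) give
\[
N\log N\le-\sum_i\log\nu(L_i^s)\le N\log N-s\sum_i\log(Np_i)-\frac{s(1-s)}2\sum_iW_2^2\bigl(\nu_i,\nu_{L_i(p)}\bigr).
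\]
Cancel $N\log N$, divide by $s$, and let $s\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bank}]
Let $P^\circ$ be the law of $X^\circ$. We must show that $W_2(P,P^\circ)\le3\sqrt N$ on $(\R^d)^n$. The two laws agree if $N=1$, so let $N\ge2$. We compare both with a mixture of product measures.

\medskip\noindent{\bf Step 1: Randomize the cell masses.}
Set $a=1/(2\sqrt M)$. Let $t_1,\dots,t_{N-1}$ be independent and uniform on $[0,a]$, let $t_0=t_N=0$, and put
\[
\varepsilon_i=t_i-t_{i-1},\qquad p_i=\frac{1+\varepsilon_i}N .
\]
Then $\sum_i\varepsilon_i=0$, $|\varepsilon_i|\le a\le1/2$ and $\E\varepsilon_i^2\le a^2/3$. The linear map $(t_1,\dots,t_{N-1})\mapsto(\varepsilon_1,\dots,\varepsilon_{N-1})$ has determinant one, so the latter vector has density at most $a^{-(N-1)}$. Define
\[
P_p=\bigotimes_{i=1}^N\nu_{L_i(p)}^{\otimes M},\qquad \bar P=\E P_p .
\]
The mixture is well defined because $p\mapsto P_p$ is weakly continuous, by uniqueness and stability of optimal plans. We will use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$.

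\medskip\noindent{\bf Step 2: The mixture is close to $P^\circ$.}
Couple the factors separately and apply Lemma~\ref{lem:mass}. This gives $W_2^2(P_p,P^\circ)\le2M\sum_i\varepsilon_i^2$. By convexity of $W_2^2$,
\begin{equation}\label{eq:mix1}
W_2^2(\bar P,P^\circ)\le\frac{2MNa^2}3=\frac N6 .
\end{equation}

\medskip\noindent{\bf Step 3: The mixture has small entropy relative to $P$.}
The set $\prod_iL_i(p)^M$ is contained in $K$. Condition (a) holds because the slabs are ordered. Condition (b) follows by summing the inequalities in \eqref{eq:cells}, where the weights cancel. By Lemma~\ref{lem:cone},
\[
\frac{dP_p}{dP}=\kappa\,\Bigl(\prod_ip_i^{-M}\Bigr)\mathbf 1_{\prod_iL_i(p)^M}.
\]
Let $(p',\varepsilon')$ be an independent copy of $(p,\varepsilon)$. Since $\nu(L_i(p)\cap L_i(p'))\le\min(p_i,p_i')$,
\[
\int\Bigl(\frac{d\bar P}{dP}\Bigr)^2dP
=\kappa\,\E\prod_i\Bigl(\frac{\nu(L_i(p)\cap L_i(p'))}{p_ip_i'}\Bigr)^M
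\le\kappa N^n\,\E\prod_i\bigl(1+\max(\varepsilon_i,\varepsilon_i')\bigr)^{-M}.
\]
Both vectors sum to zero, so $\sum_i\max(\varepsilon_i,\varepsilon_i')=\frac12\sum_i|\varepsilon_i-\varepsilon_i'|$. The last expectation is therefore at most
\[
e^{MNa^2}\,\E\exp\Bigl(-\frac M2\sum_{i<N}|\varepsilon_i-\varepsilon_i'|\Bigr)
\le e^{N/4}\Bigl(\frac4{Ma}\Bigr)^{N-1}=e^{N/4}\Bigl(\frac8{\sqrt M}\Bigr)^{N-1},
\]
where we conditioned on $\varepsilon'$ and used the density bound of Step~1. The Stirling bounds $M!\le e\sqrt M(M/e)^M$ and $n!\ge\sqrt n\,(n/e)^n$ give $\kappa N^n\le e^NM^{(N-1)/2}$. The powers of $M$ cancel, and Jensen's inequality yields
\[
\KL(\bar P|P)\le\log\int\Bigl(\frac{d\bar P}{dP}\Bigr)^2dP\le\Bigl(\frac54+\log8\Bigr)N\le\frac{10}3N .
\]

\medskip\noindent{\bf Step 4: Conclusion.}
Since $P$ is strongly log-concave, (F1) gives $W_2^2(\bar P,P)\le20N/3$. With \eqref{eq:mix1},
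\[
W_2(P,P^\circ)\le\bigl(\sqrt{20/3}+\sqrt{1/6}\bigr)\sqrt N\le3\sqrt N.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cells}}

The first lemma allows pieces of arbitrary shape and mass, which is needed because the cells may be arbitrarily thin.

\begin{lemma}[Matching along a tree of convex sets]\label{lem:tree}
Let $\rho$ be a log-concave probability density on $\R^d$, and let $\widehat\rho$ be the empirical measure of $M$ independent samples from it. Consider a finite tree of sets of positive $\rho$-mass with root $\R^d$. Suppose that each internal node is convex and is partitioned, up to null sets, by its at most $2^d$ children. Then
\[
\E W_2^2(\widehat\rho,\rho)\lesssim\frac1M\sum_{A\text{ internal}}v(\rho_A)+\sum_{A\text{ leaf}}\rho(A)\,v(\rho_A).
\]
\end{lemma}

\begin{proof}
Let $\widetilde\rho=\sum_{A\text{ leaf}}\widehat\rho(A)\rho_A$. Spreading each sample over its leaf shows that
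\[
\E W_2^2(\widehat\rho,\widetilde\rho)\le2\sum_{A\text{ leaf}}\rho(A)v(\rho_A).
\]
For an internal node $A$ and a point $z$, define the signed measure
\[
\xi_A(z)=\sum_{A'\text{ child of }A}\mathbf 1_{A'}(z)\,(\rho_{A'}-\rho_A).
\]
By the Cauchy--Schwarz inequality and (F3) for $\rho_A$,
\[
\Bigl(\int f\,d(\rho_{A'}-\rho_A)\Bigr)^2\le\frac{\rho(A)}{\rho(A')}\operatorname{Var}_{\rho_A}f\le\frac{Cv(\rho_A)}{\rho(A')}\int\|\nabla f\|^2d\rho .
\]
Thus $\E\|\xi_A(Z)\|_{-1,\rho}^2\le2^dCv(\rho_A)$ for $Z\sim\rho$.

The variable $\xi_A(Z)$ is centered, vanishes off $A$, and is constant on each child of $A$. Two distinct nodes are either essentially disjoint, or one lies in a child of the other. The variables $\xi_A(Z)$ are therefore orthogonal for the inner product $\E\langle\cdot,\cdot\rangle_{-1,\rho}$. By telescoping, $\widetilde\rho-\rho$ is the average of $M$ independent copies of $\sum_A\xi_A(Z)$. Hence
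\[
\E\|\widetilde\rho-\rho\|_{-1,\rho}^2\lesssim\frac1M\sum_{A\text{ internal}}v(\rho_A).
\]
Now apply (F4) and the triangle inequality.
\end{proof}

The next lemma is needed only for $d=2$, where it produces the iterated logarithm.

\begin{lemma}[Dyadic variances on the line]\label{lem:line}
Let $\lambda$ be strongly log-concave on $\R$ and supported in $[0,\ell]$. Then $\sum_Jv(\lambda_J)\le C\log(2+\ell)$, where $J$ ranges over all intervals of positive mass obtained by repeatedly halving $[0,\ell]$, including $[0,\ell]$ itself.
\end{lemma}

\begin{proof}
Write the density as $e^{-V}$ with $V$ lower semicontinuous, and let $x_0$ minimize $V$. Then $V(x)-(x-x_0)^2/2$ is nondecreasing for $x\ge x_0$. Suppose that $J$ lies to the right of $x_0$, at distance $\delta>0$. Then $V(x)-\delta x$ is nondecreasing on $J$. Under $\lambda_J$, the distance to the left endpoint of $J$ is thus stochastically dominated by an exponential variable of rate $\delta$, and $v(\lambda_J)\le2/\delta^2$. The same holds to the left of $x_0$. By (F1), we also have $v(\lambda_J)\le\min(1,|J|^2)$.

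The intervals of a given length $s$ therefore contribute at most a constant times
\[
1+\sum_{k\ge1}\min\bigl(s^2,(ks)^{-2}\bigr),
\]
which is bounded uniformly in $s$, as one sees by splitting the sum at $k=s^{-2}$. They also contribute at most $(\ell/s)s^2=\ell s$. Summing $\min(C,\ell s)$ over $s=2^{-j}\ell$, $j\ge0$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cells}]
Let $e_i$ be the expected squared $W_2$ distance between $\nu_i$ and the empirical measure of $M$ independent samples from it. Then $\E\Delta(X^\circ)^2=N^{-1}\sum_ie_i$.

\medskip\noindent{\bf Step 1: Localization and a stopping rule.}
Each $\nu_i$ is strongly log-concave. Let $m_i$ be its mean. By (F1),
\begin{equation}\label{eq:tail}
\nu_i\bigl(\|z-m_i\|\ge\sqrt d+t\bigr)\le e^{-t^2/2},
\end{equation}
and the same holds for $\nu$ about its own mean. Put $\tau=\sqrt d+2\sqrt{\log(eM)}$, and let $\mathcal B_i$ be the closed ball of radius $\tau$ about $m_i$. By \eqref{eq:tail} and the Cauchy--Schwarz inequality,
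\[
\int_{\mathcal B_i^c}\|z-m_i\|^2d\nu_i\lesssim\nu_i(\mathcal B_i^c)^{1/2}\le\frac1M .
\]

Below we choose a bounded convex set $G_i\supset L_i\cap\mathcal B_i$, together with a rule that repeatedly cuts it into at most $2^d$ convex pieces with diameters tending to zero. Call a piece $A$ \emph{heavy} if $\nu_i(A)>1/M$. Starting from $G_i$, we cut only heavy pieces and discard null pieces. The process stops because $\nu_i$ has a bounded density. Let $\mathcal T_i$ be the resulting tree of pieces, including $G_i$.

Add the root $\R^d$, with children $G_i$ and $G_i^c$. The latter is a leaf, and is omitted if it is null. Its contribution to Lemma~\ref{lem:tree} is $\lesssim1/M$ by the last display. Every other leaf has mass at most $1/M$. Therefore
\begin{equation}\label{eq:treebound}
Me_i\lesssim1+\sum_{A\in\mathcal T_i}v\bigl((\nu_i)_A\bigr).
\end{equation}

\medskip\noindent{\bf Step 2: Dyadic cubes for $d\ge3$.}
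Take for $G_i$ a cube containing $\mathcal B_i$, with vertices in $\mathbb Z^d$ and side a power of two of order $\tau$. Cut it dyadically. The pieces of side at most one then belong to the standard dyadic grid, which is the same for all $i$.

A piece of side $s$ has variance at most $d\min(1,s^2)$. There are $\lesssim\tau^d$ pieces of side at least one, and every smaller piece is a child of a heavy cube of side at most one. A closed heavy cube either is contained in $L_i$ or meets $\partial L_i$. Let $H_i^{\rm in}(s)$ and $H_i^{\partial}(s)$ count the heavy cubes of side $s$ in $\mathcal T_i$ of these two kinds. Then \eqref{eq:treebound} gives
\begin{equation}\label{eq:split}
Me_i\lesssim\tau^d+\sum_ss^2H_i^{\rm in}(s)+\sum_ss^2H_i^\partial(s),
\end{equation}
where $s$ ranges over $1,\frac12,\frac14,\dots$. Note that $\tau^d\lesssim Mr_{d-1}(M)$ for $d\ge3$.

Let $U$ range over the unit lattice cubes. For an integer $3\le k\le d$ and any $b\ge0$,
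\begin{equation}\label{eq:sums}
\sum_ss^2\min(s^{-k},b)\lesssim b^{1-2/k},\qquad
\sum_U\nu(U)^{1-2/k}+\sum_U\nu_i(U)^{1-2/k}\lesssim1 .
\end{equation}
The first estimate follows by splitting the sum at $s=b^{-1/k}$. The second follows from \eqref{eq:tail}.

\medskip\noindent{\bf Step 3: Interior cubes give $r_d(n)$.}
A cube counted by $H_i^{\rm in}(s)$ has $\nu$-mass greater than $1/n$, and it is counted for only one $i$. A unit cube $U$ contains at most $\min(s^{-d},n\nu(U))$ such cubes. By \eqref{eq:sums} with $k=d$,
\[
\frac1n\sum_i\sum_ss^2H_i^{\rm in}(s)\lesssim\frac1n\sum_U\bigl(n\nu(U)\bigr)^{1-2/d}\lesssim n^{-2/d}.
\]

\medskip\noindent{\bf Step 4: Boundary cubes give $r_{d-1}(M)$.}
Within a cube of side $\ell\ge s$, the boundary of a convex set meets $\lesssim(\ell/s)^{d-1}$ grid cubes of side $s$. Indeed, these cubes lie within distance $\sqrt d\,s$ of the boundary of a convex body of diameter $\lesssim\ell$, and this neighborhood has volume $\lesssim s\ell^{d-1}$.

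For $d\ge4$, apply this in each unit cube and use \eqref{eq:sums} with $k=d-1$:
\[
\sum_ss^2H_i^\partial(s)\lesssim\sum_U\sum_ss^2\min\bigl(s^{1-d},M\nu_i(U)\bigr)\lesssim M^{1-2/(d-1)}.
\]
For $d=3$, apply it in $G_i$:
\[
\sum_ss^2H_i^\partial(s)\lesssim\sum_s\min(\tau^2,Ms^2)\lesssim\tau^2\log(eM)\lesssim\log^2(eM).
\]
In both cases the bound is $Mr_{d-1}(M)$. Summing \eqref{eq:split} over $i$ and dividing by $n$ proves the proposition for $d\ge3$.

\medskip\noindent{\bf Step 5: Rectangles adapted to the cell for $d=2$.}
Take $G_i=L_i\cap\mathcal B_i$. Let $\ell\le2\tau$ be its diameter, and let $b\le\ell$ be its width orthogonal to a diameter. In suitable orthonormal coordinates, $G_i\subset[0,\ell]\times[0,b]$. The set $G_i$ contains two triangles that have the diameter as common base and total height $b$. Its area therefore satisfies $\ell b\le2|G_i|$.

Cut the rectangle recursively and intersect the pieces with $G_i$. While the horizontal side $s$ exceeds $b$, halve only that side. Once $s\le b$, halve both sides. Generation $j$ has $s=2^{-j}\ell$. It contains at most $4M$ members of $\mathcal T_i$, since fewer than $M$ pieces of the previous generation are heavy.

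Let $\lambda$ be the horizontal marginal of $(\nu_i)_{G_i}$, which is strongly log-concave by (F1). In a generation with $s>b$, the piece above an interval $J$ has horizontal variance $v(\lambda_J)$. By Lemma~\ref{lem:line}, the sum of all these horizontal variances is $\lesssim\log(2+\ell)\lesssim\log\log(16M)$.

In such a generation there are at most $\ell/s$ pieces, each of vertical variance at most $b^2$. In a generation with $s\le b$, the rectangles have height between $s$ and $2s$. There are then at most $\ell b/s^2$ pieces, each of total variance $\lesssim s^2$. In either case, the variances not yet counted add up to $\lesssim\min(\ell b,Ms^2)$. There are $\lesssim\log(eM)$ generations with $s\ge M^{-1/2}$, and the sum of $Ms^2$ over the remaining generations is $\lesssim1$. Hence \eqref{eq:treebound} gives
\begin{equation}\label{eq:planar}
Me_i\lesssim\log\log(16M)+|G_i|\log(eM).
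\end{equation}

\medskip\noindent{\bf Step 6: Summing the areas.}
By (F1), the distance from $m_i$ to the mean of $\nu$ is at most $W_2(\nu_i,\nu)\le\sqrt{2\log N}$. The sets $G_i$ thus lie in one disc of radius $\tau+\sqrt{2\log N}$, and they have disjoint interiors. It follows that $\sum_i|G_i|\lesssim\log(en)$. Summing \eqref{eq:planar} gives
\[
\E\Delta(X^\circ)^2\lesssim r_1(M)+\frac{\log(en)\log(eM)}n\le r_1(M)+r_2(n).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Its Corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\bf Step 1: The upper bound.}
Let $d\ge2$. Since $\Delta$ is $n^{-1/2}$-Lipschitz, Proposition~\ref{prop:bank} gives
\[
\E\Delta(X)^2\le2\,\E\Delta(X^\circ)^2+\frac{18}M .
\]
Part (i) follows from Proposition~\ref{prop:cells}, the inequality $1/M\le r_{d-1}(M)$, and \eqref{eq:sandwich}.

For $d=1$, the cells are consecutive quantile intervals, and the targets receive consecutive groups of $M$ order statistics in the same order. The monotone coupling of $\widehat\nu_n$ and $\nu$ sends each group to the corresponding cell, so $\Delta(X)=W_2(\widehat\nu_n,\nu)$. Since $\nu$ is a $1$-Lipschitz image of $\mathcal N(0,1)$, (F5) gives $\E\Delta(X)^2\lesssim r_1(n)$.

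\medskip\noindent{\bf Step 2: Collinear targets.}
Now let $\nu=\mathcal N(0,I_d)$. The bound $\E W_2^2(\hg,\gs)\gtrsim r_d(n)$ holds for all targets by \eqref{eq:sandwich} and (F5). It remains to find, for $d\ge2$, targets with error $\gtrsim r_{d-1}(M)$.

Take $y_i=i\Lambda\theta$ with $\Lambda>0$, so that the blocks consist of consecutive indices. Whatever the block sizes, the cells are the $N$ slabs of equal mass orthogonal to $\theta$, and the samples are assigned according to the rank of $\langle\theta,Z_j\rangle$. Neither the cells nor the assignment depend on $\Lambda$.

The projections of the samples onto $\theta^\perp$ are independent of these ranks. Each target therefore receives $M$ samples whose projections are independent standard Gaussians in $\theta^\perp$. The projection of $\nu_i$ is also standard Gaussian. Projection decreases $W_2$, so (F5) gives
\begin{equation}\label{eq:lower}
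\E\Delta(X)^2\gtrsim r_{d-1}(M).
\end{equation}

\medskip\noindent{\bf Step 3: Separate the targets.}
Fix the sample. Then $W_2^2(\hg,\gs)$ is the optimal cost between two fixed measures on $\R^d\times\{1,\dots,N\}$, for the cost $\|z-z'\|^2+\Lambda^2|i-j|^2$. It is nondecreasing in $\Lambda$ and at most $\Delta(X)^2$.

An optimal coupling gives mass at most $\Delta(X)^2/\Lambda^2$ to $\{i\ne j\}$. These couplings have fixed marginals, so they are tight, and any weak limit as $\Lambda\to\infty$ is concentrated on $\{i=j\}$. The integral of $\|z-z'\|^2$ against such a limit is at least $\Delta(X)^2$. By lower semicontinuity, $W_2^2(\hg,\gs)\uparrow\Delta(X)^2$ as $\Lambda\to\infty$. Monotone convergence and \eqref{eq:lower} complete the proof of (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:as}]
Condition on the directions. Let $F_r$ be the value of $W_2(\hg,\gs)$ obtained with $\theta_r$. It is an $n^{-1/2}$-Lipschitz function of the corresponding bank. Lemma~\ref{lem:cone} and (F1) give
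\[
\mathbb P(F_r\ge\E F_r+t)\le e^{-nt^2/2}.
\]
Take $t^2=2\log(R/\delta)/n$. By a union bound, with probability at least $1-\delta$ we have $F_r^2\le2\E F_r^2+2t^2$ for all $r$ simultaneously. Theorem~\ref{thm:main}(i) proves the first claim. For the other claims, take $\delta=M^{-2}$ and apply the Borel--Cantelli lemma. The term $\log(RM^2)/n$ tends to zero, and it is $O(r_d(n))$ when $d\ge2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moment}}

\begin{lemma}[Independent samples from the SDOT coupling]\label{lem:minty}
Let $d\ge5$ and $B=N$. Let $\gamma'$ be the empirical measure of $n$ independent points of $\R^{2d}$ whose laws average to $\gs$. Then $\E W_2^2(\gamma',\gs)\lesssim D^2n^{-2/d}$.
\end{lemma}

\begin{proof}
Almost surely, both measures are concentrated on $\Gamma=\bigcup_iL_i\times\{y_i\}$. Since there is one block, \eqref{eq:cells} gives $\langle z-z',y-y'\rangle\ge0$ for all $(z,y),(z',y')\in\Gamma$. Thus the restriction of $(z,y)\mapsto z+y$ to $\Gamma$ has a $1$-Lipschitz inverse. If $\rho'$ and $\rho$ are the images of $\gamma'$ and $\gs$ under this map, then $W_2(\gamma',\gs)\le W_2(\rho',\rho)$.

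The fourth central moment of $\rho$ is at most $8D^4$. After translating and scaling, it suffices to prove $\E W_2^2(\rho',\rho)\lesssim n^{-2/d}$ when $\int\|u\|^4d\rho\le1$.

Let $E_0=(-1,1]^d$ and $E_k=2^kE_0\setminus2^{k-1}E_0$ for $k\ge1$. Let $\mathcal D_j$ be the partition of $E_0$ into $2^{dj}$ equal cubes. Lemmas 5 and 6 of \cite{fg} give the deterministic inequality
\[
W_2^2(\rho',\rho)\lesssim\sum_{k\ge0}4^k\sum_{j\ge0}4^{-j}\sum_{A\in\mathcal D_j}\bigl|(\rho'-\rho)(2^kA\cap E_k)\bigr| .
\]
By independence, $\E|(\rho'-\rho)(A)|\le\min\{2\rho(A),\sqrt{\rho(A)/n}\}$ for every Borel set $A$. Put $\beta_k=\rho(E_k)\le16\cdot2^{-4k}$. The Cauchy--Schwarz inequality gives
\[
\E W_2^2(\rho',\rho)\lesssim\sum_k4^k\sum_j4^{-j}\min\Bigl\{\beta_k,\ 2^{dj/2}\sqrt{\beta_k/n}\Bigr\}
\lesssim n^{-2/d}\sum_k4^k\beta_k^{1-2/d}.
\]
Here we split the inner sum at $2^{dj}=n\beta_k$ and used $d>4$. The last series is bounded because $4(1-2/d)>2$.
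\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
{\bf Step 1: Strongly log-concave sources.}
Under the coupling of Proposition~\ref{prop:bank}, $\E W_2^2(\hg,\gamma[X^\circ])\le9/M$. Lemma~\ref{lem:minty} applies to $\gamma[X^\circ]$, and the triangle inequality gives (i).

\medskip\noindent{\bf Step 2: General sources.}
Let $a_j$ be the index of the cell containing $Z_j$, and let $b_j$ be the index of the target assigned to $Z_j$. Lemma~\ref{lem:minty} applies to $\gamma'=n^{-1}\sum_j\delta_{(Z_j,y_{a_j})}$.

Draw an edge $a_j\to b_j$ for each $j$ with $a_j\ne b_j$. Almost surely, this multigraph has no directed cycle. Indeed, returning the samples of a cycle to their targets $y_{a_j}$ would preserve the capacities. It would also strictly lower the cost, since the inequalities between distinct indices in \eqref{eq:cells} are almost surely strict at the samples and the weights cancel around the cycle.

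At vertex $i$, the out-degree minus the in-degree is $n_i-M$, where $n_i=\#\{j:a_j=i\}$. The edges therefore split into $\sum_i(n_i-M)_+$ directed paths, each with fewer than $N$ edges. Since $n_i$ is binomial with mean $M$, we have $\E(n_i-M)_+\le\sqrt M/2$. Consequently,
\[
\E W_2^2(\hg,\gamma')\le\frac{N^2\sqrt M}{2n}\max_{i,j}\|y_i-y_j\|^2=\frac{N}{2\sqrt M}\max_{i,j}\|y_i-y_j\|^2 .
\]
The triangle inequality gives the upper bound in (ii).

\medskip\noindent{\bf Step 3: The lower bound.}
By absolute continuity there is $\eta>0$ such that every set of volume at most $\eta$ has $\nu$-mass at most $1/2$. Place a ball of volume $\eta/n$ around each sample. At least half of the mass of $\nu$ lies outside these balls, so $W_2^2(\widehat\nu_n,\nu)\gtrsim(\eta/n)^{2/d}$. Now use \eqref{eq:sandwich}.
\end{proof}

\subsection{Repeated Targets}\label{app:repeat}

The upper bounds on $W_2(\hg,\gs)$ remain valid when some targets coincide. Approximate the targets by distinct ones, keeping the direction and the blocks fixed. In each block, the limiting population plan is unique by Brenier's theorem. The limiting empirical plan is almost surely unique as a measure, by the argument of Lemma~\ref{lem:cone}. Stability of optimal plans then shows that both approximating couplings converge in $W_2$, almost surely. The expectation and probability bounds pass to the limit by Fatou's lemma.

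\end{document}
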